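\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}

\title{Private Variance Estimation Stays Dimension-Free\\ under Adaptive Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blocki, Blum, Datta and Sheffet showed that the Johnson-Lindenstrauss transform privately estimates the variance $\|Ax\|^2$ of a matrix along $k$ directions, up to a factor $1\pm\eta$ and an additive error that depends neither on the size of $A$ nor on the magnitude of its entries. The directions must be fixed in advance. This paper proves such a guarantee when each direction is chosen \emph{after seeing the previous answers}. We give a polynomial-time interactive $(\epsilon,\delta)$-differentially private algorithm with additive error $\mathrm{poly}(\log(k/\delta),1/\eta)/\epsilon^2$. The best bound we can obtain from earlier techniques, in dimension $d$, is $\tilde O(\min\{\sqrt k,d\})$.

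The algorithm also answers every query $\|AX-Y\|_F^2$ in which $X$ has operator norm at most $1$. In particular, it estimates the variance inside a subspace of any dimension $q$, at the price of a factor $\log q$. This appears to be new even for predetermined queries and rows of bounded norm, where the known bounds are polynomial in $q$ or in a dimension of $A$. Diagonal queries are counting queries, so a single algorithm covers the settings of both the Johnson-Lindenstrauss mechanism and Multiplicative Weights with relative error.

Finally, the same error bound holds when the matrix changes arbitrarily between queries.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Sums of squares are among the most common statistics of a data matrix. The variance along a direction, the variance captured by a subspace, the residual of a linear model and the weight of a cut in a graph all have the form $\|AX-Y\|_F^2$. This paper shows that an analyst can obtain private estimates of many such statistics, choosing each one in light of the previous answers, with an additive error only polylogarithmic in their number.

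Suppose a curator holds an $n\times d$ matrix $A$, one row per individual, and must preserve differential privacy~\cite{DMNS06} when a row moves by a vector of norm at most $1$. The rows themselves may be arbitrarily long, so $A\T A$ has unbounded sensitivity. Nevertheless, Blocki, Blum, Datta and Sheffet~\cite{BBDS12} proved that a Johnson-Lindenstrauss (JL) sketch of a slightly regularized $A$ is private. For any $k$ unit vectors $x$ fixed in advance, their sketch gives $\|Ax\|^2$ up to a factor $1\pm\eta$ and an additive error of roughly $\log(k)/(\epsilon^2\eta)$, independently of $n$, $d$ and the scale of $A$.

The guarantee is lost once the queries depend on the answers. Linear sketches can be broken by adaptive queries even when they are kept secret~\cite{HW13}, and any published summary that is correct in all directions has additive error $\Omega(d)$ (Claim~\ref{clm:publish}). The Multiplicative Weights mechanism~\cite{HR10} has the opposite profile: it withstands adaptivity, but its error grows with the total mass of the data. Blocki et al.\ point out this contrast, and they close their paper by asking whether the two approaches can be integrated.

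We give an algorithm with the strengths of both. It answers $k$ adaptively chosen queries $\|AX-Y\|_F^2$, where $X$ has $q$ columns and operator norm at most $1$. With probability $1-\nu$, all answers are correct up to a factor $1\pm\eta$ and an additive error
\[
\tau=\frac{\mathrm{polylog}(k/\delta\nu)\cdot\log(2q)}{\epsilon^2\eta^5}.
\]
For $q=1$ this is a dimension-free guarantee for adaptive directional variance queries. For larger $q$ it covers $\tr(QA\T A)$ for every $0\preceq Q\preceq I$, and some dependence on $q$ is then unavoidable. The bound is unchanged if $A$ undergoes arbitrary updates between queries and a single update is to be protected. The power of $\log k$ is large, and the dependence on $\eta$ is worse than for predetermined queries; see Section~\ref{sec:open}.

\paragraph{Our technique.} A toy example shows the difficulty. Let $A$ be a single column $a$, and let the analyst ask for the squared lengths of the vectors $y_t=a-Y_t$, all of which are at most $1$. Passing to a neighboring input shifts every $y_t$ by the same small vector. Let $h$ be a slow exponential moving average of the earlier $y_t$. The shift gradually enters $h$ too, so its effect on $y-h$ decays geometrically. The total squared sensitivity of $y-h$ is therefore independent of the number of queries. Now write
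\[
\|y\|^2=\|y-h\|^2+2\ip{y-h}{h}+\|h\|^2 .
\]
The first term can be measured afresh at every query. The last term moves slowly, so a public online learner can predict it with few mistakes. The middle term has neither property: $y-h$ may be new each time, and $h$ remains sensitive forever.

We replace $h$ in the middle term by a \emph{relay}. This is a secret vector, trained like a perceptron to have the same inner product with $y-h$ as $h$ does. It is a combination of earlier values of $y-h$ with public coefficients, so it inherits their low total sensitivity. It need not be close to $h$.

The predictions still have to be checked against the truth, and each failed check costs privacy. So we use $O(\log k)$ moving averages, each twice as slow as the one before, and connect them by chains of relays. A check compares only adjacent links of a chain. Checks that involve slow averages are expensive, and we prove that they fail rarely. One potential function for the whole chain keeps the error from doubling at each link. For general $X$, the moving average becomes a least-mean-squares filter, which averages only in the directions being queried.

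\paragraph{Organization.} After reviewing related work, we give definitions and three tools in Section~\ref{sec:prelim}. Section~\ref{sec:bounded} contains the main construction, for queries of value at most $1$. Section~\ref{sec:general} removes this restriction, derives the corollaries and compares the result with other algorithms. Section~\ref{sec:open} lists open problems.

\subsection{Related Work}

The JL mechanism of~\cite{BBDS12} was adapted to regression by Sheffet~\cite{She19} and to sliding windows by Upadhyay and Upadhyay~\cite{UU20}. For rows of bounded norm one can add Gaussian noise to $A\T A$ instead~\cite{DTTZ14}. For graphs, Eli\'a\v{s} et al.~\cite{EKK26} and Liu and Meng~\cite{LM26} recently showed how to publish all cuts efficiently with small relative error and nearly linear additive error. In that setting the possible rows come from a public set of polynomial size.

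Interactive mechanisms that check an online learner by the sparse vector technique~\cite{DNRRV09} were developed in~\cite{RR10,HR10,GRU12}. Ghazi et al.~\cite{GGK25} obtained small relative error and polylogarithmic additive error for counting queries over a finite universe, which is the diagonal case of our problem. Bun, Steinke and Ullman~\cite{BSU17} showed that adaptive queries can be exponentially harder than predetermined ones. For linear queries, Nikolov, Tang and Ullman~\cite{NTU26} nearly match the factorization norm online against an oblivious analyst, and Nikolov and Tang~\cite{NT26} treat adaptive analysts. These works are the closest to ours in aim. They do not give our theorem: our queries are linear in $A\T A$, but this matrix has unbounded sensitivity, and even for bounded rows the factorization norm of rank-$q$ queries grows as $\sqrt q$.

Our three tools are variants of known ones. Fact~\ref{fact:charge} is a weighted form of the target-charging technique of Cohen and Lyu~\cite{CL23}; see also the individual charging of Kaplan, Mansour and Stemmer~\cite{KMS21}. Fact~\ref{fact:filter} is the energy inequality of the least-mean-squares filter~\cite{HSK96}. Fact~\ref{fact:mw} is a mistake bound for matrix exponentiated gradient~\cite{TRW05}, a learner that was combined with ideas from differential privacy by Aaronson and Rothblum~\cite{AR19}. The use of logarithmically many time scales recalls the binary tree mechanism~\cite{DNPR10,CSS11}. To our knowledge, the decomposition of a query by filters and the chains of secret relays are new.

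\section{Basic Definitions, Preliminaries and Notations}
\label{sec:prelim}

Throughout, $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ denote the Frobenius norm and inner product, and $\|\cdot\|_\op$ denotes the operator norm. We assume exact real arithmetic, including the sampling of noise and matrix exponentials.

\paragraph{Privacy and utility.} Two $n\times d$ matrices are \emph{neighbors} if $\|A-A'\|\le1$. This includes the single-row changes of~\cite{BBDS12}. A \emph{query} is a pair $X\in\R^{d\times q}$, $Y\in\R^{n\times q}$ with $\|X\|_\op\le1$, and its value is
\[
\Phi_A(X,Y)=\|AX-Y\|^2 .
\]
Directional variance is the case $q=1$, $Y=0$, for which we write $\Phi_A(x)$. Subtracting the mean row takes neighbors to neighbors, so $A$ may be centered beforehand. An \emph{analyst} chooses each of $k$ queries as a function of the previous answers. It suffices to consider deterministic analysts.

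\begin{definition}
An interactive algorithm preserves \emph{$(\epsilon,\delta)$-differential privacy} if for every analyst, all neighbors $A,A'$ and every set $\mathcal S$ of answer sequences, $\Pr_A[\mathcal S]\le e^\epsilon\Pr_{A'}[\mathcal S]+\delta$.
\end{definition}

\begin{definition}
An interactive algorithm gives an \emph{$(\eta,\tau,\nu)$-approximation for $k$ adaptive queries} if the following holds for every $A$ and every analyst, even one who knows $A$. With probability at least $1-\nu$, each of the $k$ answers is within $\eta\,\Phi_A(X,Y)+\tau$ of the value $\Phi_A(X,Y)$ of its query.
\end{definition}

We assume $\epsilon,\eta\in(0,1]$ and $\delta,\nu\in(0,1/2]$.

\paragraph{Tests and measurements.} A \emph{$\sigma$-protocol} accesses its input in a bounded number of steps. At each step, the history of published outcomes determines a real function $f$ of the input and one of two operations.
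\begin{itemize}
\item A \emph{measurement} publishes $f(A)+\sigma g$, where $g\sim\mathcal N(0,1)$.
\item A \emph{test} publishes only whether $f(A)+\sigma g>0$, where $g$ is logistic: $\Pr[g>x]=1/(1+e^x)$. If the inequality holds, the test \emph{fires}.
\end{itemize}
The noise terms $\sigma g$ are independent. In both cases $\Pr[|g|>x]\le2e^{-x}$ for $x\ge2$. The \emph{charge} of a history with respect to $A,A'$ is the sum of $(f(A)-f(A'))^2$ over its measurements and over those of its tests that fired.

\begin{fact}
\label{fact:charge}
Suppose that every history has charge at most $S^2$ with respect to every pair of neighbors. If $\sigma\ge5S\ln(2/\delta)/\epsilon$, then the history is $(\epsilon,\delta)$-differentially private.
\end{fact}

\paragraph{Filters.} A \emph{filter} is a matrix $\theta$ with $d$ columns. Its \emph{output} on $X$ is $h=\theta X$. A \emph{step} along $X$, with rate $r\in[0,1]$ and input $u$, replaces $\theta$ by
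\[
\theta^+=\theta+r\,(u-h)X\T .
\]
This is linear in $(\theta,u)$. So if two filters take steps with the same $X$ and $r$, their difference is a filter whose input is the difference of their inputs.

\begin{fact}
\label{fact:filter}
If $\|X\|_\op\le1$ then
\begin{equation}
\label{eq:step}
\|\theta^+\|^2-\|\theta\|^2\ \le\ 2r\ip{h}{u-h}+r^2\|u-h\|^2\ \le\ r\big(\|u\|^2-\|h\|^2\big).
\end{equation}
Hence every sequence of steps satisfies
\begin{equation}
\label{eq:energy}
\|\theta_{\rm end}\|^2+\sum r\|h\|^2\ \le\ \|\theta_{\rm start}\|^2+\sum r\|u\|^2 .
\end{equation}
\end{fact}
\begin{proof}
Expand $\|\theta^+\|^2$, using $\ip{\theta}{(u-h)X\T}=\ip{h}{u-h}$ and $\|(u-h)X\T\|\le\|u-h\|$. Then use $r^2\le r$ and $2\ip h{u-h}+\|u-h\|^2=\|u\|^2-\|h\|^2$.
\end{proof}

\paragraph{Matrix multiplicative weights.} A \emph{learner} with parameters $\mu>0$ and $0<\zeta\le V$ is a symmetric $D\times D$ matrix $G$, initially $\ln(\mu/D)I$. Put $\alpha=\zeta/(128V)$. A \emph{correction}, given by matrices $0\preceq P,Q\preceq4I$ and a sign $\xi$, sets
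\[
G\leftarrow G+\alpha\xi(P-Q)-32\alpha^2(P+Q).
\]

\begin{fact}
\label{fact:mw}
Let $\Gamma\succeq0$ satisfy $\tr\Gamma\le\mu W$, where $W\ge1$. Suppose that at every correction
\[
\tr(\Gamma P)\le V,\qquad\tr(\Gamma Q)\le V,\qquad\xi\,\tr\big((\Gamma-e^G)(P-Q)\big)\ge\zeta .
\]
Then the number of corrections is at most $256\,V\mu W\ln(eDW)/\zeta^2$.
\end{fact}

Facts~\ref{fact:charge} and~\ref{fact:mw} are proved in Appendix~\ref{sec:facts}.

\section{Answering Queries of Bounded Value}
\label{sec:bounded}

In this section the private matrix is called $B$; it will later be a small multiple of $A$. There are at most $N\ge4$ queries. We write $y=BX-Y$ for the current one, and we estimate $\|y\|^2$ to within $\eta_0\le1/16$ under the promise $\|y\|\le1$. Privacy will not rely on the promise.

\subsection{The Algorithm}

\paragraph{Parameters.} Set
\begin{gather*}
L=\lceil\log_2N\rceil+2,\qquad D=3Nq,\qquad\Lambda=\ln(50N^2q),\qquad R=14L^2,\qquad V=L^2R^2,\\
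\kappa=\frac{\eta_0}{60L^4},\qquad\zeta=6L^3\kappa,\qquad K=\frac{18L^2}{\kappa},\qquad\gamma=\frac{\kappa^2}{2^{15}L^6\Lambda}.
\end{gather*}
The state changes through \emph{updates}. An update has a \emph{level} $m\in\{0,\dots,L-1\}$, and its \emph{weight} is $2^m$. For $1\le\ell\le L$ define
\[
w_\ell(m)=\min\{2^m,2^{\ell-1}\},\qquad r_\ell(m)=\gamma2^{1-\ell}w_\ell(m)=\gamma\min\{1,2^{m+1-\ell}\}.
\]
The rate $r_\ell(m)$ equals $\gamma$ when $\ell\le m+1$. It is non-increasing in $\ell$, non-decreasing in $m$, and changes by a factor of at most $2$ when $\ell$ or $m$ changes by $1$.

\paragraph{The secret state.} We keep $n\times d$ filters $\theta_1,\dots,\theta_L$. For every pair $0\le i<j<L$ we also keep a \emph{chain} of $n\times d$ filters $H^{ij}_i,\dots,H^{ij}_{j-1}$, the relays. All of them start at $0$. For the current query put $h_0=y$ and $h_\ell=\theta_\ell X$, and define the \emph{signals}
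\[
b_\ell=h_\ell-h_{\ell+1}\quad(0\le\ell<L),\qquad\qquad p^{ij}_\ell=H^{ij}_\ell X\quad(i\le\ell<j).
\]
We also write $p^{ij}_j=b_j$. The \emph{level} of a signal is its subscript. There are $L+(L^3-L)/6\le L^3$ signals. For a signal $v$, let $\bar v$ be its projection onto the ball of radius $R$. For $0\le i<L$ let
\begin{align*}
T_i&=\|b_i\|^2+2\sum_{j>i}\ip{b_i}{b_j}=\|h_i-h_L\|^2-\|h_{i+1}-h_L\|^2,\\
Z_i&=\|\bar b_i\|^2+2\sum_{j>i}\ip{\bar b_i}{\bar p^{ij}_i}.
\end{align*}
The $T_i$ add up to $\|y-h_L\|^2$, and $h_L$ will be negligible. The quantity $Z_i$ is a substitute for $T_i$ that involves only signals of level $i$.

\paragraph{The public state.} For $1\le i<L$ we keep a learner $G_i$ with parameters $\mu_i=\gamma2^{1-i}$, $\zeta$ and $V$. We also keep $D\times d$ filters $C^i_i,\dots,C^i_L$, initially $0$, which record how $\theta_i,\dots,\theta_L$ are composed from their past inputs. For the current query put
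\[
P_i=(C^i_i-C^i_L)XX\T(C^i_i-C^i_L)\T,\qquad Q_i=(C^i_{i+1}-C^i_L)XX\T(C^i_{i+1}-C^i_L)\T .
\]
The learner's prediction of $T_i$ is $\hat T_i=\tr\big(e^{G_i}(P_i-Q_i)\big)$.

\paragraph{Updates.} Suppose the $s$-th update has level $m$. Then every filter takes one step along the current $X$, simultaneously:
\begin{itemize}
\item $\theta_\ell$ has rate $r_\ell(m)$ and input $y$;
\item $H^{ij}_\ell$ has rate $r_j(m)$, and input $0$ unless Algorithm~\ref{alg:core} specifies otherwise;
\item $C^i_\ell$ has rate $r_\ell(m)$ and input $E_s/\sqrt{r_i(m)}$, where $E_s\in\R^{D\times q}$ is the $s$-th block of $q$ columns of the identity matrix.
\end{itemize}
If the total weight exceeds $2N$ after an update, the algorithm aborts and answers nothing further. So there are at most $3N$ updates, and their total weight is at most $2N+2^{L-1}\le6N$.

\begin{algorithm}[ht]
\textbf{Input:} a matrix $B$, a noise scale $\sigma$, and at most $N$ queries, one at a time.

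For each query, repeat the following \emph{round} until an answer is returned. The first test that fires ends the round, after the indicated update.
\begin{enumerate}
\item For each signal $v$, test $\|v\|-(R-1)$. If it fires, make an update at the level of $v$.
\item For each $i<j$, for $\ell=i,\dots,j-1$ in this order, and for $\xi=\pm1$, test
\[
\xi\,\ip{\bar b_i}{\bar p^{ij}_{\ell+1}-\bar p^{ij}_\ell}-3(\ell+1)\kappa .
\]
If it fires, make an update of level $\ell+1$ in which $H^{ij}_\ell$ has input $\xi Kb_i$.
\item For $1\le i<L$ and $\xi=\pm1$, test $\xi(Z_i-\hat T_i)-3\zeta$. If it fires, correct $G_i$ by $(P_i,Q_i,\xi)$ and make an update of level $i$.
\item Measure $Z_0$, return the result plus $\sum_{i\ge1}\hat T_i$, and make an update of level $0$.
\end{enumerate}
\caption{Answering Adaptive Queries of Value at Most $1$}
\label{alg:core}
\end{algorithm}

The history determines the queries, the sequence of updates and the public state. Given the history, each signal is an affine function of $B$, obtained by replaying the updates on $B$. Thus Algorithm~\ref{alg:core} is a $\sigma$-protocol. It has at most $3N$ rounds of at most $L^3$ steps each.

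\begin{theorem}
\label{thm:charge}
If $\|B-B'\|\le\rho$, then every history of Algorithm~\ref{alg:core} has charge at most $128L^5R^2K^2\rho^2/\gamma$ with respect to $B,B'$.
\end{theorem}

\begin{theorem}
\label{thm:core}
As long as all noise terms have absolute value at most $\kappa$ and all queries satisfy $\|y\|\le1$, Algorithm~\ref{alg:core} does not abort, and each answer is within $\eta_0$ of $\|y\|^2$.
\end{theorem}

\paragraph{Comment.} Both theorems are deterministic statements about every sequence of queries. This is why adaptivity does not help the analyst. Moreover, the proof of Theorem~\ref{thm:core} uses nothing about the matrices $y$ except that $\|y\|\le1$.

\subsection{Proof of Utility}

Assume the hypotheses of Theorem~\ref{thm:core}. If a round gets past step 1, then all signals have norm at most $R$, and so $\bar v=v$. If it also gets past step 2, then $|\ip{b_i}{p^{ij}_{\ell+1}-p^{ij}_\ell}|\le3(\ell+1)\kappa+\kappa\le3L\kappa$ for all $i\le\ell<j$. Summing over $\ell$ and $j$, such a round satisfies
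\begin{equation}
\label{eq:ZT}
|Z_i-T_i|\le6L^3\kappa=\zeta\qquad\text{for all }i .
\end{equation}

It remains mainly to show that the tests fire rarely. Fix a moment just after an update, and let $W\in[1,6N]$ be the total weight so far. In this subsection a sum without an index runs over the updates so far. In each term, $w_\ell$ is evaluated at the level of the update, and the outputs are evaluated just before the update. Applying~\eqref{eq:energy} to $\theta_\ell$ gives
\begin{equation}
\label{eq:h}
\sum w_\ell\|h_\ell\|^2\le W\qquad\text{and}\qquad\|\theta_\ell\|^2\le\gamma2^{1-\ell}W\qquad(1\le\ell\le L).
\end{equation}

\begin{claim}
\label{clm:chain}
Fix $i<j$. The updates caused by step 2 for this pair have total weight at most $W/(3L^2)$. In addition, $\sum w_j\|b_j\|^2\le W$, and $\sum w_j\|p^{ij}_\ell\|^2\le8LW$ for $i\le\ell<j$.
\end{claim}
\begin{proof}
We omit the superscript $ij$. Extend the chain by $H_j=\theta_j-\theta_{j+1}$, whose output is $p_j=b_j$. An update adds to $H_j$ the matrix
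\[
\big[r_j(y-h_j)-r_{j+1}(y-h_{j+1})\big]X\T=r_j(g-b_j)X\T,\qquad\text{where }g=\Big(1-\frac{r_{j+1}}{r_j}\Big)(y-h_{j+1}).
\]
So $H_j$ is a filter with input $g$ and with the same rate $r_j$ as the relays. We have $\|g\|^2\le\frac14\|y-h_{j+1}\|^2\le\frac12(1+\|h_{j+1}\|^2)$ and $w_j\le w_{j+1}$. By~\eqref{eq:energy} and~\eqref{eq:h},
\begin{equation}
\label{eq:g}
\sum w_j\|b_j\|^2\le\sum w_j\|g\|^2\le W .
\end{equation}

Now stack the differences $H_{\ell+1}-H_\ell$, for $i\le\ell<j$, vertically into one filter $F$. It starts at $0$ and has rate $r_j$. Its output $e$ has blocks $e_\ell=p_{\ell+1}-p_\ell$. Its input is $\tilde g+u$, where $\tilde g$ has $g$ in block $j-1$ and zeros elsewhere, and $u$ comes from the inputs of the relays. Since $r_j\le\gamma\le1/6$ and $2\ip e{\tilde g}\le\frac12\|e\|^2+2\|g\|^2$, the first inequality of~\eqref{eq:step} gives
\begin{align}
\frac{\|F^+\|^2-\|F\|^2}{r_j}
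&\le2\ip e{\tilde g+u-e}+3\gamma\big(\|g\|^2+\|u\|^2+\|e\|^2\big)\notag\\
&\le3\|g\|^2-\|e\|^2+2\ip eu+3\gamma\|u\|^2.\label{eq:F}
\end{align}

Let $\mathcal U$ be the set of updates caused by step 2 for this pair. Outside $\mathcal U$ we have $u=0$. Consider an update in $\mathcal U$, caused by the test $(\ell,\xi)$. Then $u$ has $-\xi Kb_i$ in block $\ell$, has $+\xi Kb_i$ in block $\ell-1$ if $\ell>i$, and is zero elsewhere. Put $z_\ell=\ip{b_i}{e_\ell}$ and $z_{i-1}=0$. The test fired, so $\xi z_\ell\ge(3\ell+2)\kappa$. The tests for $\ell-1$, if any, did not fire in this round, so $|z_{\ell-1}|\le(3\ell+1)\kappa$. Therefore
\[
\ip eu=\xi K(z_{\ell-1}-z_\ell)\le-K\kappa,\qquad\qquad3\gamma\|u\|^2\le6\gamma K^2R^2\le K\kappa,
\]
where the last inequality uses $6\cdot18\cdot14^2\le2^{15}$. Multiply~\eqref{eq:F} by $w_j$ and sum over all updates. The ratio $w_j/r_j$ is constant, so the left side telescopes to a non-negative number. With~\eqref{eq:g} we obtain
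\[
\sum w_j\|e\|^2+K\kappa\sum_{\mathcal U}w_j\le3W .
\]
An update in $\mathcal U$ has level at most $j$, so its weight is at most $2w_j$. The weight of $\mathcal U$ is thus at most $6W/(K\kappa)=W/(3L^2)$. Finally, $p_\ell=b_j-e_\ell-\dots-e_{j-1}$, so $\|p_\ell\|^2\le2\|b_j\|^2+2L\|e\|^2$ and $\sum w_j\|p_\ell\|^2\le2W+6LW\le8LW$.
\end{proof}

\begin{claim}
\label{clm:norm}
The updates caused by step 1 have total weight at most $W/6$.
\end{claim}
\begin{proof}
Let $v$ be a signal of level $\ell$. We first check that the sum of $2^\ell\|v\|^2$ over the updates of level $\ell$ is at most $8LW$. For $v=p^{ij}_\ell$ with $\ell<j$, this follows from Claim~\ref{clm:chain} and $w_j(\ell)=2^\ell$. For $v=b_\ell$ with $\ell\ge1$, it follows from the same claim and $w_\ell(\ell)=2^{\ell-1}$. For $v=b_0$, it follows from $\|b_0\|^2\le2+2\|h_1\|^2$ and~\eqref{eq:h}.

When the test of $v$ fires we have $\|v\|\ge R-2\ge R/2$. So the updates it causes have weight at most $32LW/R^2$. There are at most $L^3$ signals, and $32L^4/R^2=32/196<1/6$.
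\end{proof}

\begin{claim}
\label{clm:learn}
The updates caused by step 3 have total weight at most $W/6$.
\end{claim}
\begin{proof}
Fix $i\ge1$. Let $m_s$ and $y_s$ be the level and the matrix $y$ of the $s$-th update. Let $M\in\R^{n\times D}$ have $\sqrt{r_i(m_s)}\,y_s$ as its $s$-th block of columns for each update so far, and zeros elsewhere. Put $\Gamma=M\T M$, so that $\tr\Gamma\le\sum r_i\le\mu_iW$.

For $\ell\ge i$, the matrix $MC^i_\ell$ is a filter with the same rates and inputs as $\theta_\ell$. Hence $MC^i_\ell=\theta_\ell$ at all times so far. Likewise, for any row vector $a=(a_1,\dots,a_{3N})\in\R^D$, the vector $aC^i_\ell$ is a filter with inputs $a_s/\sqrt{r_i(m_s)}$. By~\eqref{eq:energy} and $r_\ell\le r_i$ we get $\|aC^i_\ell\|\le\|a\|$. So $\|C^i_\ell\|_\op\le1$. It follows that $0\preceq P_i,Q_i\preceq4I$ and
\[
\tr(\Gamma P_i)=\|h_i-h_L\|^2,\qquad\tr(\Gamma Q_i)=\|h_{i+1}-h_L\|^2,\qquad\tr\big(\Gamma(P_i-Q_i)\big)=T_i .
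\]

When $G_i$ is corrected, the round has passed steps 1 and 2. Each of $h_i-h_L$ and $h_{i+1}-h_L$ is a sum of at most $L$ signals, so the first two traces are at most $L^2R^2=V$. By~\eqref{eq:ZT}, $\xi(T_i-\hat T_i)\ge3\zeta-\kappa-\zeta\ge\zeta$. Thus Fact~\ref{fact:mw} applies, and $\ln(eDW)\le\Lambda$. Each correction comes with an update of weight $2^i$, so these updates have total weight at most
\[
2^i\cdot\frac{256V\mu_iW\Lambda}{\zeta^2}=\frac{512\gamma\Lambda V}{\zeta^2}\,W=\frac{196}{64\cdot36}\cdot\frac W{L^6}\le\frac W{6L}.
\]
Summing over $i$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
There are at most $L^2/2$ pairs $i<j$, so by the three claims, steps 1--3 account for weight at most $W/2$. Step 4 accounts for weight at most $N$. Hence $W\le2N$ after every update, and the algorithm does not abort. Every round makes an update, so every query is eventually answered.

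Consider a round that reaches step 4. By~\eqref{eq:ZT}, the measurement is within $2\zeta$ of $T_0$. No test in step 3 fired, so $|\hat T_i-T_i|\le3\zeta+\kappa+\zeta\le5\zeta$ for $i\ge1$. The answer is therefore within $5L\zeta=\eta_0/2$ of $\sum_iT_i=\|y-h_L\|^2$. By~\eqref{eq:h} and $2^L\ge4N$ we have $\|h_L\|^2\le\|\theta_L\|^2\le\gamma$. So $\|y-h_L\|^2$ is within $3\sqrt\gamma\le\eta_0/2$ of $\|y\|^2$.
\end{proof}

\subsection{Proof of Privacy}

Fix any history and replay it on both $B$ and $B'$. For each quantity $v$, let $\partial v$ be its value under $B$ minus its value under $B'$. The queries, the rates and the signs $\xi$ are the same in both runs.

\begin{claim}
\label{clm:sens}
For every signal $v$ of level $\ell$, the sum of $\|\partial v\|^2$ over the updates of level at least $\ell$ is at most $8K^2\rho^2/\gamma$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:charge} based on Claim~\ref{clm:sens}]
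Each measurement, and each test that fires, is followed at once by its own update. If that update has level $m$, then the function $f$ of the step involves only signals of level at most $m$. Up to a public constant, $f$ is either the norm of a signal, or a combination of inner products $\ip{\bar v_1}{\bar v_2}$ whose coefficients have total absolute value at most $2L$. Projection onto a ball is $1$-Lipschitz, so $|\partial\ip{\bar v_1}{\bar v_2}|\le R(\|\partial v_1\|+\|\partial v_2\|)$. In either case
\[
(\partial f)^2\le16L^2R^2\sum_{v\text{ of level}\,\le\,m}\|\partial v\|^2 .
\]
Sum over the updates, and apply Claim~\ref{clm:sens} to each of the at most $L^3$ signals.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:sens}]
Let $\Delta=B-B'$, so that $\partial y=\Delta X$. An update adds $-r_\ell(\Delta-\partial\theta_\ell)XX\T$ to $\Delta-\partial\theta_\ell$. So this matrix is a filter with input $0$ that starts at $\Delta$, and its output is $c_\ell=\partial y-\partial h_\ell$. By~\eqref{eq:energy},
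\begin{equation}
\label{eq:c}
\sum_{\text{updates}}r_\ell\|c_\ell\|^2\le\rho^2\qquad(1\le\ell\le L).
\end{equation}
With $c_0=0$ we have $\partial b_i=c_{i+1}-c_i$. At an update of level at least $i$, the rates $r_1,\dots,r_{i+1}$ all equal $\gamma$. Therefore
\begin{equation}
\label{eq:db}
\sum_{\text{level}\,\ge\,i}\|\partial b_i\|^2\le4\rho^2/\gamma,
\end{equation}
which proves the claim for $b_i$.

Next, $\partial H^{ij}_\ell$ is a filter that starts at $0$. Its input is $\pm K\partial b_i$ at some updates of level $\ell+1>i$, and is $0$ at all other updates. By~\eqref{eq:energy} and~\eqref{eq:db},
\[
\sum_{\text{updates}}r_j\|\partial p^{ij}_\ell\|^2\le r_j(\ell+1)\cdot4K^2\rho^2/\gamma .
\]
At an update of level at least $\ell$, the rate $r_j$ is at least $r_j(\ell+1)/2$. This proves the claim for $p^{ij}_\ell$.
\end{proof}

\section{Answering Arbitrary Queries}
\label{sec:general}

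\subsection{The Algorithm}

We now search for the scale of each query from above, so that the promise of Section~\ref{sec:bounded} is always kept. One rough measurement limits the search to $O(\log k)$ scales, however large $A$ is. Let
\[
J=\lceil\log_2k\rceil+4,\qquad N=kJ,\qquad\eta_0=\eta/16,
\]
take the parameters of Section~\ref{sec:bounded} for these values, and set
\[
\sigma=\frac{\kappa}{\ln(8NL^3/\nu)},\qquad\qquad\rho=\frac{\epsilon\sigma\sqrt\gamma}{60L^{5/2}RK\ln(2/\delta)} .
\]

\begin{algorithm}[ht]
\textbf{Input:} a matrix $A$, parameters $\epsilon,\delta,\eta,\nu$, and $k$ queries, one at a time.

Start a single instance of Algorithm~\ref{alg:core} on $B=\rho A$. For each query $(X,Y)$:
\begin{enumerate}
\item Measure $\rho\|AX-Y\|/\sqrt k$, obtaining $z$. Set $U=\max\{1,\sqrt k\,(z+1)\}$.
\item Pose the query $(X/U,\ \rho Y/U)$ to Algorithm~\ref{alg:core}, obtaining $a$.
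\item If $a\ge1/8$ or $U=1$, return $aU^2/\rho^2$. Otherwise set $U\leftarrow\max\{1,U/2\}$ and go to step 2.
\end{enumerate}
Abort if Algorithm~\ref{alg:core} aborts, or if $J$ executions of step 2 for one query yield no answer.
\caption{Answering Adaptive Queries while Preserving Differential Privacy}
\label{alg:main}
\end{algorithm}

The running time is polynomial in $n$, $d$, $q$ and $k$.

\begin{theorem}
\label{thm:privacy}
Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-differentially private.
\end{theorem}

\begin{theorem}
\label{thm:utility}
Algorithm~\ref{alg:main} gives an $(\eta,\tau,\nu)$-approximation for $k$ adaptive queries, with
\[
\tau=\frac{\eta}{16\rho^2}=O\!\left(\frac{\log^{43}(2k)\,\log(2kq)\,\log^2(2k/\nu)\,\log^2(2/\delta)}{\epsilon^2\eta^5}\right).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
There are at most $3NL^3+k\le4NL^3$ noise terms. By the choice of $\sigma$, with probability at least $1-\nu$ all of them have absolute value at most $\kappa$. Assume that they do.

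Consider a query and let $\phi=\rho\|AX-Y\|$. Step 1 gives $\phi\le U\le\phi+2\sqrt k$. Each call to Algorithm~\ref{alg:core} has $\|y\|=\phi/U$. We show by induction over all calls that $\phi\le U$. If this has held so far, then Theorem~\ref{thm:core} gives $|a-\phi^2/U^2|\le\eta/16$. So if step 3 does not return, then $\phi^2/U^2<1/8+1/16<1/4$, and halving $U$ keeps $\phi\le U$.

If the first call does not produce an answer, then $U\le U/2+2\sqrt k$, that is, $U\le4\sqrt k$. Hence $J$ calls suffice. The returned answer differs from $\Phi_A(X,Y)=\phi^2/\rho^2$ by at most $\eta U^2/(16\rho^2)$. If $U=1$, this is $\tau$. If $a\ge1/8$, then $U^2\le16\phi^2$, and the error is at most $\eta\,\Phi_A(X,Y)$.

Finally, substituting the parameters gives
\[
\rho^{-2}=O\!\left(\frac{L^{19}\,\Lambda\,\ln^2(8NL^3/\nu)\,\ln^2(2/\delta)}{\epsilon^2\kappa^6}\right),
\]
where $\kappa^{-6}=O(L^{24}/\eta^6)$, $L=O(\log 2k)$ and $\Lambda=O(\log 2kq)$.
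\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Together with any fixed analyst, Algorithm~\ref{alg:main} is a $\sigma$-protocol, and the answers are a function of its history. In every history, Algorithm~\ref{alg:core} receives at most $N$ queries, and they are legal because $U\ge1$. For neighbors $A,A'$ we have $\|B-B'\|\le\rho$. Each measurement in step 1 contributes at most $\rho^2/k$ to the charge. By Theorem~\ref{thm:charge} the total charge is at most
\[
\rho^2+128L^5R^2K^2\rho^2/\gamma\le S^2,\qquad\text{where }S=12L^{5/2}RK\rho/\sqrt\gamma .
\]
By the choice of $\rho$ we have $\sigma=5S\ln(2/\delta)/\epsilon$, so Fact~\ref{fact:charge} applies.
\end{proof}

\paragraph{Matrices that change.} A \emph{changing input} is a rule that specifies the matrix $A_t$ at the time of the $t$-th query as a function of the earlier answers. Call two rules neighbors if, along every sequence of answers, the differences $\Delta_t=A_t-A'_t$ satisfy $\sum_t\|\Delta_t-\Delta_{t-1}\|\le1$, where $\Delta_0=0$. This covers two streams of arbitrary additive changes that differ in one change by a matrix of norm at most $1$. It also covers a row of norm at most $1/2$ that is inserted and later deleted.

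\begin{corollary}
\label{cor:dynamic}
Theorems~\ref{thm:privacy} and~\ref{thm:utility} hold for changing inputs, with the same $\tau$, when Algorithm~\ref{alg:main} uses $A_t$ in place of $A$ during the $t$-th query.
\end{corollary}
\begin{proof}
The proof of utility never uses that different queries refer to the same matrix. The proof of privacy uses the neighbor relation only in step 1, where $\|\Delta_t\|\le1$ suffices, and in~\eqref{eq:c}. Now $\rho\Delta_t-\partial\theta_\ell$ is a sum of filters with input $0$, one for each $t'\le t$, started from $\rho(\Delta_{t'}-\Delta_{t'-1})$ at the time of query $t'$. Apply~\eqref{eq:energy} to each of them. The triangle inequality gives $(\sum r_\ell\|c_\ell\|^2)^{1/2}\le\rho\sum_t\|\Delta_t-\Delta_{t-1}\|\le\rho$, which is~\eqref{eq:c}.
\end{proof}

\begin{corollary}
\label{cor:examples}
Each of the following kinds of queries can be answered adaptively with $(\epsilon,\delta)$-differential privacy, relative error $\eta$ and additive error $O(\tau)$, where $\tau$ is as in Theorem~\ref{thm:utility} with $q=d$.
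\begin{enumerate}
\item The value $\tr(QA\T A)$, for any $0\preceq Q\preceq I$. This includes the variance inside any subspace, and the residual of projecting onto it.
\item The squared distance from a vector $a\in\R^d$ of $\ell_2$-sensitivity $1$ to any affine subspace.
\item Any counting query over a universe of size $d$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first, take $X=Q^{1/2}$ and $Y=0$. For the second, take $A=a\T$, let $X$ project onto the orthogonal complement of the subspace's direction, and let $Y=a_0\T X$ for a point $a_0$ of the subspace. For the third, let each row of $A$ be $1/\sqrt2$ times the indicator vector of an individual's type, and apply the first item to diagonal $Q$.
\end{proof}

\paragraph{Comment.} For queries $Q_1,\dots,Q_k$ of the first kind, the curator can also publish a sanitized covariance matrix. Semidefinite programming finds a $\tilde C\succeq0$ for which each answer is within $\eta\tr(Q_t\tilde C)+\tau$ of $\tr(Q_t\tilde C)$, since $A\T A$ is feasible when the answers are accurate. For $\eta\le1/2$, any such $\tilde C$ has relative error $4\eta$ and additive error $4\tau$ on these queries.

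\subsection{Comparison with Other Algorithms}

We treat $\epsilon$ and $\eta$ as constants and omit the dependence on $\delta$ and $\nu$. Table~\ref{tab:compare} summarizes the comparison.

\paragraph{Independent noise.} The norm $\|AX-Y\|$ has sensitivity $1$. By composition~\cite{DRV10}, $k$ such norms can be released with error $\tilde O(\sqrt k)$. Squaring gives $\tau=\tilde O(k)$.

\paragraph{The JL mechanism.} The sketch of~\cite{BBDS12} with $r$ rows has $\tau=\tilde O(r)$, and $r=O(\log k)$ suffices for predetermined directions. For adaptive directions, one can keep $\tilde O(\sqrt k)$ secret sketches and answer by a private median, following Hassidim et al.~\cite{HKMMS20}. One can also take $r=\tilde O(d)$ and be correct in all directions. No published summary does substantially better than the latter, by a standard reconstruction argument in the style of~\cite{DN03}.

\begin{claim}
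\label{clm:publish}
Suppose a $(1,1/10)$-differentially private algorithm publishes a function that, with probability $9/10$, is within $\Phi_A(x)/2+\tau$ of $\Phi_A(x)$ at every unit vector $x$. Then $\tau\ge(d-1)/60$.
\end{claim}
\begin{proof}
Let $A$ be the single row $(\sqrt d,z)$, with $z$ uniform in $\{0,1\}^{d-1}$. From the output, choose any $z'\in\{0,1\}^{d-1}$ for whose row $A'$ the output is accurate, or $z'=0$ if there is none. Suppose the output is accurate for $A$ and $v=z'-z\ne0$. The vector $x=(-\ip vz/\sqrt d,\,v)$ satisfies $Ax=0$, $A'x=\|v\|^2$ and $\|x\|^2\le2\|v\|^2$. The published value at $x/\|x\|$ is thus at most $\tau$ and at least $\|v\|^2/4-\tau$. Hence $\E\|z'-z\|^2\le8\tau+(d-1)/10$. On the other hand, privacy implies that each bit of $z'$ is wrong with probability at least $0.9/(1+e)>0.24$.
\end{proof}

\paragraph{Mechanisms for linear queries.} These need a bound on the rows, so suppose that all rows have norm at most $1$ and $Y=0$. Gaussian noise on $A\T A$~\cite{DTTZ14} gives error $\tilde O(\sqrt q)$ on predetermined queries. Matrix multiplicative weights, used in the framework of~\cite{HR10,GRU12}, gives $\tilde O(\sqrt n)$. Neither has a multiplicative error. The mechanism of~\cite{GGK25} has error polynomial in the logarithm of the universe size, which for a net of the unit ball is polynomial in $d$.

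Our dependence on $q$ cannot be removed altogether. The $k$ one-way marginals on $\{0,1\}^k$ are counting queries with $q=2^k$. Answering them for $n$ individuals to within $n/3$, with $\epsilon=1$ and $\delta=o(1/n)$, requires $n=\tilde\Omega(\sqrt k)$~\cite{BUV14}. So no additive error polylogarithmic in $k/\delta$ alone is possible for all $q$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Method & Additive error & Adaptive? & Unbounded rows? & Columns of $X$\\
\hline
Independent noise & $\tilde O(k)$ & yes & yes & any $q$\\
JL~\cite{BBDS12} & $\tilde O(\log k)$ & no & yes & $1$\\
JL with a private median & $\tilde O(\sqrt k)$ & yes & yes & $1$\\
JL for all directions & $\tilde O(d)$ & yes & yes & $1$\\
Gaussian noise on $A\T A$ & $\tilde O(\sqrt q)$ & no & no & any $q$\\
Matrix multiplicative weights & $\tilde O(\sqrt n)$ & yes & no & any $q$\\
\hline\hline
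Algorithm~\ref{alg:main} & $\mathrm{polylog}(k)\log(2q)$ & yes & yes & any $q$\\
\hline
\end{tabular}
\caption{Mechanisms for answering $k$ variance queries about an $n\times d$ matrix.}
\label{tab:compare}
\end{table}

\section{Discussion and Open Problems}
\label{sec:open}

\paragraph{Error dependency on $\eta$.} Our additive error grows as $\eta^{-5}$, whereas that of the JL mechanism grows essentially as $\eta^{-1}$. The loss has two sources: the filters run at a rate proportional to $\eta^2$, and the relays amplify their inputs by a factor proportional to $1/\eta$. Can one answer adaptive queries for the norm $\|AX-Y\|$ itself with purely additive polylogarithmic error? That would give the dependence $\eta^{-1}$ for all $\eta$ at once.

\paragraph{Error dependency on $k$.} We did not optimize the power of $\log k$, and as it stands the improvement over $\sqrt k$ is only asymptotic. We do not know whether adaptive directional variance queries must cost more than predetermined ones at all.

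\paragraph{Memory and time.} The curator keeps $A$ and $O(\log^3k)$ matrices of the same size, and the learners work in dimension $\tilde O(kq)$. Is there an algorithm whose time per query is polynomial in $n$, $d$ and $\log k$?

\paragraph{Other notions of neighbors.} A Gaussian sketch also hides any change of $A\T A$ that is small relative to $A\T A$ itself. Our filters rely on the fact that the norm defining neighbors is public. We do not know the cost of adaptivity when this norm depends on the data.

\appendix

\section{Facts from Privacy and Online Learning}
\label{sec:facts}

Both proofs use the inequality $e^x\le1+x+x^2$ for $|x|\le1$.

\paragraph{Proving Fact~\ref{fact:charge}.} Fix neighbors $A,A'$ and let $\lambda=\ln(2/\delta)/\epsilon\ge1$. Consider one step, conditioned on the history before it. Put $u=(f(A)-f(A'))/\sigma$ and $v=\lambda u$. Every test can fire, so the bound on the charge gives $|u|\le S/\sigma$ at every step. Hence $|v|\le1/5$. Let $\mathcal L$ be the likelihood of the step's outcome under $A$ divided by its likelihood under $A'$. Let $\chi$ be $1$ if the step is a measurement or a test that fires, and $0$ otherwise. We claim that, under $A$,
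\begin{equation}
\label{eq:mgf}
\E\big[\mathcal L^\lambda e^{-5v^2\chi}\big]\le1 .
\end{equation}

For a measurement, $\E[\mathcal L^\lambda]=e^{\lambda(\lambda+1)u^2/2}\le e^{v^2}$. A test fires with odds $e^{f(A)/\sigma}$. If $\pi$ is its probability of firing under $A$, then $\mathcal L=e^{u\chi}\big(1+\pi(e^{-u}-1)\big)$. So the left side of~\eqref{eq:mgf} equals
\[
\big(1+\pi(e^{v-5v^2}-1)\big)\big(1+\pi(e^{-u}-1)\big)^\lambda\le\exp\Big(\pi\big[e^{v-5v^2}-1+\lambda(e^{-u}-1)\big]\Big).
\]
Since $|v-5v^2|\le2|v|\le1$, we have $e^{v-5v^2}-1\le v-5v^2+4v^2=v-v^2$. Also $\lambda(e^{-u}-1)\le-v+\lambda u^2\le-v+v^2$. This proves~\eqref{eq:mgf}.

Multiply~\eqref{eq:mgf} along the history. The sum of $5v^2\chi$ is always at most $5\lambda^2S^2/\sigma^2\le1/5$. So the likelihood ratio of the whole history has $\lambda$-th moment at most $e^{1/5}\le2$. By Markov's inequality, it exceeds $e^\epsilon$ with probability at most $2e^{-\lambda\epsilon}=\delta$. This implies $(\epsilon,\delta)$-differential privacy. \qed

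\paragraph{Proving Fact~\ref{fact:mw}.} Let $\Psi=\tr e^G-\tr(\Gamma G)$. A correction adds to $G$ a matrix $M=aP+a'Q$ with $|a|,|a'|\le2\alpha$, because $\alpha\le1/32$. Thus $\|M\|_\op\le16\alpha\le1$ and
\[
M^2\preceq2a^2P^2+2a'^2Q^2\preceq32\alpha^2(P+Q).
\]
It follows that $e^M\preceq I+M+M^2\preceq I+\alpha\xi(P-Q)$. The Golden--Thompson inequality states that $\tr e^{G+M}\le\tr(e^Ge^M)$ for symmetric $G$ and $M$. So the correction changes $\Psi$ by at most
\[
-\alpha\xi\tr\big((\Gamma-e^G)(P-Q)\big)+32\alpha^2\tr\big(\Gamma(P+Q)\big)\le-\alpha\zeta+64\alpha^2V=-\frac{\zeta^2}{256V}.
\]

Let $x=\tr\Gamma$. Initially $\Psi=\mu+x\ln(D/\mu)$. At any time, if $\lambda$ is the largest eigenvalue of $G$, then $\Psi\ge e^\lambda-\lambda x\ge-x\ln x$, with the convention $0\ln0=0$. The total decrease of $\Psi$ is therefore at most $\mu+x\ln(xD/\mu)\le\mu W\ln(eDW)$, and the bound follows. \qed

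\end{document}
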